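# The statistical price of Toeplitz structure in Laplace deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study series estimators for Laplace deconvolution from $n$ observations with Gaussian errors, spread quasi-uniformly over a fixed interval. The kernel is known, has degree of ill-posedness $r$, and its Laplace transform has no zeros in the closed right half-plane. The unknown function has Besov smoothness $s$ and vanishes before the end of the interval.

Comte, Cuenod, Pensky and Rozenholc expand the equation over Laguerre functions, which makes it triangular and Toeplitz, and select the number of terms almost as well as an oracle. We show that this oracle misses the minimax rate $n^{-2s/(2s+2r+1)}$ by a power of $n$. With the best non-random time scale and the best selection of coefficients, the rate is $n^{-2s/(2s+4r)}$.

More generally, we consider all non-random orthonormal systems, with frequencies below the Nyquist limit, that make Laplace convolutions triangular and block Toeplitz with blocks of size at most $p$. Uniformly in $p$, the best risk attainable by selecting coefficients has the exact order
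$$n^{-2s/(2s+2r+1)}+(np^{2r})^{-2s/(2s+4r)}.$$
For Laguerre truncation the loss occurs at explicit survival functions, and it persists up to logarithms when the scale is chosen from the data on a grid of polynomial size. The minimax rate is recovered by giving up either the Toeplitz structure or the separate treatment of coefficients.

## 1 Introduction

Suppose that a function $f$ on $\mathbb R_+$ is observed through the model
$$
y(t_i)=q(t_i)+\sigma\varepsilon_i,\qquad q(t)=(g*f)(t)=\int_0^t g(t-v)f(v)\,dv,\qquad i=1,\dots,n. \tag{1.1}
$$
Here $0<t_1<\dots<t_n=T$, the kernel $g$ and the noise level $\sigma>0$ are known, and the $\varepsilon_i$ are independent standard normal variables. In perfusion imaging, $g$ is the arterial input and $f$ is proportional to the survival function of the transit time of a contrast agent.

Comte *et al.* (2017) proposed the Laguerre functions as a substitute for an eigenbasis of this problem. In statistics an eigenbasis is useful because one can regularize optimally by keeping some coordinates and discarding the rest. We ask whether the Laguerre basis, or any basis with the same algebraic advantages, has this property.

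### Laguerre series approaches

In the Laguerre basis, equation (1.1) becomes a lower triangular Toeplitz system. Comte *et al.* (2017) fit the coefficients of $q$ by least squares, solve the system, and truncate the solution by penalization. Their risk bound is within a logarithmic factor of the best truncation. Vareschi (2015) and Benhaddou, Pensky and Rajapakshage (2019) threshold the coefficients in sequence and white noise models, and prove near-minimaxity over Laguerre–Sobolev balls. In each case the benchmark, whether an oracle or a smoothness class, is itself defined through the Laguerre basis.

### Kernel approaches

Abramovich, Pensky and Rozenholc (2013) invert (1.1) analytically and estimate derivatives of $q$. Over ordinary Sobolev balls, on a growing interval, they obtain the optimal exponent $2s/(2s+2r+1)$. Comte *et al.* (2017) found the Laguerre estimator more accurate in simulations. To our knowledge, the two methods have not been compared theoretically on a common class.

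### Rational bases and exponential sums

Several of our ingredients have predecessors. The triangularizing systems are the classical Takenaka–Malmquist systems (see Akçay and Ninness, 1999). Periodic repetition of their poles was used in system identification by Heuberger, Van den Hof and Bosgra (1995). Partington (1991) studied the convergence of Laguerre series for delay systems, and Comte and Genon-Catalot (2018) showed that $m$ Laguerre functions can act as only $\sqrt m$ degrees of freedom in direct estimation.

The link between the norm of differentiation and the sum of the exponents is Newman's (1976) inequality. Its $L_2$ form, and a version of the recurrence (A.1) below, are in Borwein, Erdélyi and Zhang (1994). Damped Fourier series were used for numerical Laplace inversion by Dubner and Abate (1968).

### Current results

We work with a stable kernel, a quasi-uniform design, and Besov functions supported in $[0,\tau]$ with $\tau<T$. Theorem 1 determines the best risk of coefficient selection over all non-random triangularizing systems with at most $p$ distinct frequencies, all below the Nyquist limit. The case $p=1$ includes every Laguerre system and every system of real exponentials. In that case the degree of ill-posedness is effectively raised from $r$ to $2r-1/2$. The minimax rate requires $p$ to grow as an explicit power of $n$. Theorem 2 exhibits the loss at a single survival function, allowing the Laguerre scale to be selected from a finite grid.

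A method therefore cannot combine a Toeplitz system, regularization by selection of coefficients, and the minimax rate. Any two are compatible. Comte *et al.* (2017) have the first two, Theorem 3 gives the last two, and Theorem 4 gives the first and the third.

Section 2 describes the estimators. Section 3 gives the lower bounds and their sharpness, and Section 4 constructs the two minimax estimators. Section 5 discusses the scope of the results. Proofs are in Section 6, with supplementary lemmas proved in the Appendix.

## 2 Laplace deconvolution via expansion over a triangular system

### 2.1 Notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of complex $L_2(\mathbb R_+)$, and use $\|\cdot\|$ also for the Euclidean norm. The spectral and Frobenius norms of a matrix are $\rho(\cdot)$ and $\|\cdot\|_F$. We put $\vec u=(u(t_1),\dots,u(t_n))^T$ and $D=d/dt$.

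The Laplace transforms of $g,u,\psi_k$ are $G,U,\Psi_k$. The transforms of $L_2(\mathbb R_+)$ functions form the Hardy space $\mathcal H^2$. Covariance matrices of complex vectors are Hermitian.

Positive constants $c,C$ may depend on $g,\sigma,T$ and on the parameters $\mu,\tau,s,L,\nu,J$ introduced below. They never depend on $n$, $p$, the system or the fit.

### 2.2 Assumptions

The following conditions hold throughout, for an integer $r\ge1$.

**(A1)** The functions $g,\dots,g^{(r-1)}$ are absolutely continuous and $g,\dots,g^{(r)}\in L_1(\mathbb R_+)$. Also $g^{(j)}(0)=0$ for $j\le r-2$, and $g^{(r-1)}(0)\neq0$.

**(A2)** $G(z)\ne0$ for $\operatorname{Re}z\ge0$.

**(A3)** With $t_0=0$ and $\Delta_i=t_i-t_{i-1}$, one has $T/(\mu n)\le\Delta_i\le\mu T/n$ for a fixed $\mu\ge1$.

Conditions (A1) and (A2) are the kernel assumptions of Comte *et al.* (2017). By the Riemann–Lebesgue lemma, $z^rG(z)\to g^{(r-1)}(0)$ as $|z|\to\infty$ in the closed right half-plane. Hence
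$$c\le|(1+z)^rG(z)|\le C,\qquad \operatorname{Re}z\ge0. \tag{2.1}$$

Fix $0<\tau<T$. For $s,L>0$, let $\mathcal F(s,L)$ consist of the restrictions to $\mathbb R_+$ of real functions $f^e\in L_2(\mathbb R)$ that vanish on $(\tau,\infty)$ and whose Fourier transforms $F^e$ satisfy
$$\frac1{2\pi}\int_{|\omega|\ge v}|F^e(\omega)|^2d\omega\le L^2(1+v)^{-2s},\qquad v\ge0. \tag{2.2}$$
This is a Besov ball of type $B^s_{2,\infty}$, with no boundary condition at zero.

### 2.3 Triangular systems and the estimators

Call an orthonormal system $\psi_1,\dots,\psi_M$ *triangular* if, for every $g_0\in L_1(\mathbb R_+)$ and every $k$, the $k$th coefficient of $g_0*u$ is determined by the first $k$ coefficients of $u$.

Let $V_m$ be the span of $\psi_1,\dots,\psi_m$ and $P_m$ the orthogonal projection onto it. Let $\boldsymbol\theta_m$ and $\mathbf q_m$ collect the first $m$ coefficients $\theta_k=\langle f,\psi_k\rangle$ and $\langle q,\psi_k\rangle$. Then
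$$\mathbf q_m=\mathbf G_m\boldsymbol\theta_m,\qquad \mathbf G_m=(\langle g*\psi_l,\psi_k\rangle)_{k,l\le m},$$
and $\mathbf G_m$ is lower triangular. The next lemma is the finite-dimensional case of the Beurling–Lax theorem.

**Lemma 1.** *A system is triangular if and only if, up to factors of modulus one,*
$$\Psi_k(z)=\frac{\sqrt{2a_k}}{z+\lambda_k}B_{k-1}(z),\qquad B_k(z)=\prod_{j\le k}\frac{z-\bar\lambda_j}{z+\lambda_j}, \tag{2.3}$$
*for some exponents $\lambda_k=a_k+i\beta_k$ with $a_k>0$. The diagonal entries of $\mathbf G_M$ are $G(\bar\lambda_k)$.*

We always use the normalization (2.3). Taking all $\lambda_k=a$ gives the Laguerre functions $\sqrt{2a}\,e^{-at}L_{k-1}(2at)$ with scale $a$.

The *order* of a system is the number of distinct frequencies $\beta_k$. If the convolution matrices are block Toeplitz with blocks of size $p$, then Lemma 1 for the kernel $e^{-t}$ gives $\lambda_{k+p}=\lambda_k$, so the order is at most $p$. Conversely, if the exponents are $p$-periodic, then $\Psi_{k+p}=B_p\Psi_k$. Multiplication by $B_p$ is an isometry commuting with convolutions, so the matrices are block Toeplitz.

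A *fit* is a linear map $\Lambda:\mathbb C^n\to V_M$ with $\Lambda\vec u=u$ for all $u\in V_M$. Ordinary and weighted least squares are examples. Let $\hat{\mathbf q}_m$ collect the first $m$ coefficients of $\Lambda\vec y$, and set
$$\hat{\boldsymbol\theta}_M=\mathbf G_M^{-1}\hat{\mathbf q}_M,\qquad \hat f_S=\sum_{k\in S}\hat\theta_k\psi_k,\qquad \hat f_m=\hat f_{\{1,\dots,m\}}. \tag{2.4}$$

Let $\mathcal E_p$ be the set of estimators $\hat f_{\hat S}$ for which:

- the system is non-random, has order at most $p$, and satisfies the Nyquist condition $|\beta_k|\le\pi n/T$;
- the fit is non-random;
- $\hat S\subset\{1,\dots,M\}$ is an arbitrary data-driven set.

The system, its length and the fit may depend on $n,g,\sigma,s,L$ and the design. For each non-random $a$, the class $\mathcal E_1$ contains the penalized estimator of Comte *et al.* (2017) and every hard thresholding of its coefficients.

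### 2.4 Resolution and variance

For $S\subset\{1,\dots,M\}$ define
$$K(S)=\sum_{k\in S}a_k,\qquad d(S)=\sum_{k\in S}\int_0^\infty e^{-2t/\tau}|\psi_k(t)|^2dt,$$
and write $K_m,d_m$ when $S=\{1,\dots,m\}$. The number $d(S)$ measures how many degrees of freedom the selected functions have on the support of $f$. Put $\sigma_k^2=\operatorname{Var}\hat\theta_k$ and $H(x)=x^{2r}/(n+x)$.

**Proposition 1.** *For a triangular system of order at most $p$ and any $S$,*
$$d(S)\le\sqrt{\tau pK(S)}. \tag{2.5}$$
*Under (A1)–(A3) and the Nyquist condition, every fit satisfies*
$$\operatorname{Cov}(\hat{\mathbf q}_m)\succeq\frac{c}{n+K_m}\,\mathbf I,\qquad \sum_{k\in S}\sigma_k^2\ge c\,H(K(S)). \tag{2.6}$$

These bounds explain the results. To resolve $N$ features of $f$ one needs $K(S)\gtrsim N^2/p$. In the relevant range this costs variance $N^{4r}/(np^{2r})$, whereas a minimax estimator pays $N^{2r+1}/n$.

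## 3 Lower bounds for the risk and their sharpness

### 3.1 The exact rate for every order

**Theorem 1.** *Let (A1)–(A3) hold and $s,L>0$. There are $c,C,n_0$ such that, for all $n\ge n_0$ and all $p\ge1$,*
$$c\,\mathcal R_n(p)\le\inf_{\hat f\in\mathcal E_p}\ \sup_{f\in\mathcal F(s,L)}\mathbb E\|\hat f-f\|^2\le C\,\mathcal R_n(p),$$
*where*
$$\mathcal R_n(p)=n^{-\frac{2s}{2s+2r+1}}+(np^{2r})^{-\frac{2s}{2s+4r}}. \tag{3.1}$$
*The upper bound is attained, with all coefficients kept, by a block Toeplitz system with blocks of size at most $p$. The first term of (3.1) is the minimax rate over all estimators. The lower bound given by the second term holds even if $\hat S$ depends on both the data and the true $f$.*

**Corollary 1.** *Under the conditions of Theorem 1, the best rate in $\mathcal E_1$ is $n^{-2s/(2s+4r)}$, and a Laguerre system attains it. The class $\mathcal E_p$ attains the minimax rate if and only if $p\gtrsim p_n$, where*
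$$p_n=n^{\frac{2r-1}{2r(2s+2r+1)}}.$$

**Remark 1.** For an arbitrary non-random design on $\mathbb R_+$, every estimator in $\mathcal E_1$ has maximal risk at least $cn^{-2s/(2s+4r-2)}$. So for $r\ge2$ no choice of sampling times brings it to the rate $n^{-2s/(2s+2r+1)}$.

**Remark 2.** In the white noise version of (1.1), $\hat{\mathbf q}_M$ is unbiased with covariance $\sigma^2\mathbf I/n$. There the second lower bound extends to all estimators $\sum_k w_k\hat\theta_k\psi_k$ with data-driven weights $w_k\in[0,1]$.

### 3.2 An explicit example with a data-driven scale

For $\nu\ge0$ consider the survival function
$$f_\nu(t)=(1-t/\tau)^\nu\,\mathbf 1\{t<\tau\}.$$
The cases $\nu=0$ and $\nu=1$ describe a constant and a uniformly distributed transit time. Extend $f_\nu$ to $t<0$ by the same formula and a smooth cut-off. The Fourier transform of the extension is $O(|\omega|^{-\nu-1})$, so $f_\nu\in\mathcal F(\nu+1/2,L)$ for some $L$.

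**Theorem 2.** *Let (A1)–(A3) hold, $f=f_\nu$ and $s=\nu+1/2$. Let $\mathcal A$ be a finite non-random collection of Laguerre systems, each with its own scale, length and fit. For every integer $1\le\ell\le n^{1/(2s+2r)}$, with probability at least $1-|\mathcal A|e^{-\ell}$,*
$$\min_{\mathcal A}\ \min_m\|\hat f_m-f_\nu\|^2\ge c\,(n\ell^{2r})^{-\frac{2s}{2s+4r}}.$$
*The constant does not depend on $\mathcal A$ or $\ell$.*

If $|\mathcal A|$ is polynomial in $n$, take $\ell$ to be a large multiple of $\log n$. Then no rule for choosing the scale and the truncation gains more than a logarithmic factor. The table compares the resulting exponents of $1/n$ with those attained at the same $f_\nu$ in Theorem 3.

| | $r=1,\ \nu=0$ | $r=1,\ \nu=1$ | $r=4,\ \nu=0$ | $r=4,\ \nu=1$ |
|---|---|---|---|---|
| Best Laguerre truncation | 1/5 | 3/7 | 1/17 | 3/19 |
| Theorem 3 | 1/4 | 1/2 | 1/10 | 1/4 |

## 4 Two estimators with the minimax rate

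Put $\tau_*=(\tau+T)/2$. In this section the fit is least squares with weights $\Delta_i$. For an equispaced design this is ordinary least squares.

### 4.1 Giving up the Toeplitz structure

Let $M$ be the largest odd integer not exceeding $n^{1/3}$, and take the exponents
$$\log^3n+2\pi ij/\tau_*,\qquad j=0,1,-1,2,-2,\dots$$
For odd $m$, the space $V_m$ consists of damped trigonometric polynomials, where the Laguerre spaces consist of damped algebraic ones.

Let $\mathcal M_n$ be the set of odd integers in $[\log^{6r+3}n,\,M]$. The variance $v_m^2=\sum_{k\le m}\sigma_k^2$ is known. Set
$$\hat m=\arg\min_{m\in\mathcal M_n}\{-\|\hat f_m\|^2+2v_m^2\}.$$

**Theorem 3.** *Let (A1)–(A3) hold and $L>0$. For $n$ large enough and all real $f$ with $\|f\|\le L$,*
$$\mathbb E\|\hat f_{\hat m}-f\|^2\le\Big(1+\frac C{\log n}\Big)\min_{m\in\mathcal M_n}\mathbb E\|\hat f_m-f\|^2 .$$
*For every $s>0$, the maximal risk of $\hat f_{\hat m}$ over $\mathcal F(s,L)$ is $O(n^{-2s/(2s+2r+1)})$.*

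The rule is the usual unbiased risk estimation (cf. Cavalier *et al.*, 2002). It needs no logarithmic penalty because here $\rho(\mathbf G_m^{-1})$ is much smaller than $\|\mathbf G_m^{-1}\|_F$. In a fixed Laguerre basis these two norms have the same order.

### 4.2 Giving up the separate treatment of coefficients

Fix an integer $J>s$ and define
$$\eta(\zeta)=\Big[1-\Big(\frac{1+\zeta}2\Big)^J\Big]^r=\sum_{j=0}^{rJ}\eta_j\zeta^j.$$
Use the Laguerre system with $a=n^{1/(2s+2r+1)}$, $m=\lceil a\tau_*/2\rceil$ and $M=m+rJ$. Apply a moving average of fixed length to the coefficients (2.4):
$$\tilde f=\sum_{k=1}^m\Big(\sum_{j=0}^{rJ}\eta_j\hat\theta_{k+j}\Big)\psi_k .$$

**Theorem 4.** *Under (A1)–(A3), the maximal risk of $\tilde f$ over $\mathcal F(s,L)$ is $O(n^{-2s/(2s+2r+1)})$.*

## 5 Discussion

The oracle inequality of Comte *et al.* (2017) leaves a logarithmic gap between their estimator and the best Laguerre truncation. On ordinary smoothness classes the larger gap lies between that truncation and the minimax risk. It cannot be closed by another penalty, by hard thresholding, by tuning the scale, or by a triangular system of bounded order.

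This is consistent with the optimality results on Laguerre–Sobolev balls. It is also consistent with the simulations of Comte *et al.* (2017), whose test functions are exponential polynomials with geometrically decaying Laguerre coefficients. The loss comes from limited smoothness at positive times, such as a kink in a survival function.

The lower bounds concern the estimators (2.4). They do not cover methods that mix coordinates, and Theorem 4 shows that they cannot. A data-driven choice of the system is covered only in the setting of Theorem 2. The upper bounds are asymptotic: $\mathcal M_n$ is nonempty only for very large $n$, and Theorem 4 uses the value of $s$. We make no claim about the sample sizes met in imaging.

## 6 Proofs

Put $b_m=\max_{k\le m}|\beta_k|$ and $R_m=1+b_m+2K_m$. The following lemma extends the bounds of order $m^{2r}$ in Comte *et al.* (2017) to all triangular systems, with constants independent of the system.

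**Lemma 2.** *If $u\in V_m$ has coefficient vector $\mathbf u$, then*
$$\|u'\|\le R_m\|u\|,\qquad \|(\mathbf G_m^*)^{-1}\mathbf u\|\asymp\|(1-D)^ru\|. \tag{6.1}$$
*The last row of $\mathbf G_m^{-1}$ has squared norm at least $ca_mK_m^{2r-1}$. Moreover,*
$$cK_m^r\le\rho(\mathbf G_m^{-1})\le CR_m^r,\qquad \|\mathbf G_m^{-1}\|_F^2\le C\,[m(1+b_m)^{2r}+R_m^{2r}].$$

By (A3), every absolutely continuous $v$ satisfies
$$\Big|\sum_i\Delta_iv(t_i)-\int_0^Tv\Big|\le\frac{\mu T}n\int_0^T|v'|. \tag{6.2}$$
Taking $v=|u|^2$ gives
$$\|\vec u\|^2\le C(n\|u\|^2+\|u\|\|u'\|). \tag{6.3}$$

### 6.1 Proof of Proposition 1

Let $z=x+i\omega$ with $x>0$. Since $|z+\lambda_k|^2-|z-\bar\lambda_k|^2=4a_kx$, we have $2x|\Psi_k|^2=|B_{k-1}|^2-|B_k|^2$. Therefore
$$2x\sum_{k\le m}|\Psi_k(z)|^2=1-|B_m(z)|^2\le1. \tag{6.4}$$
Also $|\Psi_k(z)|^2\le2a_k/(\omega+\beta_k)^2$.

Take $x=1/\tau$ and split $S$ into at most $p$ sets $S_j$ on each of which $\beta_k$ is constant. By Plancherel's theorem and the two bounds above,
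$$d(S_j)\le\frac1{2\pi}\int_{\mathbb R}\min\Big\{\frac\tau2,\frac{2K(S_j)}{v^2}\Big\}dv=\frac2\pi\sqrt{\tau K(S_j)} .$$
Summing over $j$ and applying the Cauchy–Schwarz inequality gives (2.5).

Next let $u\in V_m$. By (6.1), (6.3) and the Nyquist condition, $\|\vec u\|^2\le C(n+K_m)\|u\|^2$. Write $\langle\Lambda\vec y,u\rangle=\sum_ic_iy(t_i)$. Since $\Lambda\vec u=u$, we have $\sum_ic_iu(t_i)=\|u\|^2$. Hence
$$\operatorname{Var}\langle\Lambda\vec y,u\rangle=\sigma^2\sum_i|c_i|^2\ge\frac{\sigma^2\|u\|^4}{\|\vec u\|^2}\ge\frac{c\|u\|^2}{n+K_m}.$$
This is the covariance bound.

The statistic $\hat\theta_k$ is the last row of $\mathbf G_k^{-1}$ applied to $\hat{\mathbf q}_k$. So Lemma 2 gives $\sigma_k^2\ge ca_kK_k^{2r-1}/(n+K_k)$. The function $v^{2r-1}/(n+v)$ is increasing and $K_k\ge K(S\cap[1,k])$. Thus
$$\sum_{k\in S}\sigma_k^2\ge c\int_0^{K(S)}\frac{v^{2r-1}}{n+v}\,dv\ge cH(K(S)).\qquad\square$$

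### 6.2 Proof of the lower bounds in Theorem 1

Choose a real $\phi$ with $\|\phi\|=1$ that is the $r$th derivative of a function in $C_c^\infty(0,1)$. For $N\ge1$, the functions
$$u_j(t)=\sqrt{N/\tau}\,\phi(Nt/\tau-j+1),\qquad j=1,\dots,N,$$
are orthonormal and have disjoint supports in $[0,\tau]$. Put
$$f_\xi=\alpha\sum_j\xi_ju_j,\qquad \xi\in\{-1,1\}^N,\qquad \alpha=c_0N^{-s-1/2}.$$
Then $\|f_\xi^{(l)}\|\le C_lc_0N^{l-s}$ for each $l\ge0$. Using $l=0$ and one integer $l>s$ shows that (2.2) holds when $c_0$ is small.

**The first term.** This part is standard. Take $N=\lceil n^{1/(2s+2r+1)}\rceil$. By (2.1) and the choice of $\phi$, we have $\|g*u_j\|\le CN^{-r}$ and $\|(g*u_j)'\|\le CN^{1-r}$. By (6.3), two laws whose sign vectors differ in one place have Kullback–Leibler divergence at most $C\alpha^2nN^{-2r}\le C$. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the maximal risk of every estimator below by $cN\alpha^2\asymp N^{-2s}$.

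**The second term.** Put
$$w=(np^{2r})^{1/(2s+4r)},\qquad\text{so that}\qquad (w^2/p)^{2r}=nw^{-2s}\le n, \tag{6.5}$$
and take $N=\lceil w\rceil$. Write $e_k=\hat\theta_k-\theta_k$. However $\hat S$ is chosen,
$$\|\hat f_{\hat S}-f\|^2\ge\|f-P_Mf\|^2+\sum_{k\le M}\min\{|\theta_k|^2,|e_k|^2\}. \tag{6.6}$$
The real or the imaginary part of $e_k$ is Gaussian with variance at least $\sigma_k^2/2$. So $\mathbb P(|e_k|\le\sigma_k/4)\le1/2$, whatever the mean of $e_k$. The $k$th summand therefore has expectation at least $\min\{|\theta_k|^2,\sigma_k^2\}/32$. Note that $\sigma_k$ does not depend on $f$.

Now let $f=f_\xi$ with independent uniform signs, and put $x_k=\sum_j|\langle u_j,\psi_k\rangle|^2$. Then
$$\mathbb E_\xi|\theta_k|^2=\alpha^2x_k,\qquad \mathbb E_\xi|\theta_k|^4\le3\alpha^4x_k^2 .$$
By the Paley–Zygmund inequality, $|\theta_k|^2\ge\alpha^2x_k/2$ with probability at least $1/12$. Hence the risk, averaged over $\xi$, is at least
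$$\alpha^2\Big(N-\sum_{k\le M}x_k\Big)+c\sum_{k\le M}\min\{\alpha^2x_k,\sigma_k^2\}\ \ge\ c\Big[\alpha^2\Big(N-\sum_{k\in S}x_k\Big)+\sum_{k\in S}\sigma_k^2\Big],$$
where $S=\{k:\sigma_k^2<\alpha^2x_k\}$. Here we used $\sum_{k\le M}x_k\le N$.

If $\sum_{k\in S}x_k\le N/2$, the first term in brackets is at least $cN^{-2s}$. Otherwise, Bessel's inequality and (2.5) give
$$\frac N2<\sum_{k\in S}\int_0^\tau|\psi_k|^2\le e^2d(S)\le e^2\sqrt{\tau pK(S)}.$$
Then $K(S)\ge cw^2/p$. By (2.6) and (6.5), the second term in brackets is at least $c(w^2/p)^{2r}/n=cw^{-2s}$. In both cases the maximal risk is at least $cw^{-2s}$. $\square$

**Proof of Remark 1.** The space $V_m$ is invariant under left shifts. So (A.2) gives $|u(t)|^2\le2K_m\|u\|^2$ for all $t\ge0$ and $u\in V_m$. For any design, $n+K_m$ may thus be replaced by $nK_m$ in Section 6.1, which yields $\sum_{k\in S}\sigma_k^2\ge cK(S)^{2r-1}/n$. Repeat the argument above with $p=1$ and $N=\lceil n^{1/(2s+4r-2)}\rceil$. $\square$

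**Proof of Remark 2.** Now $e_k$ is symmetric, so $\operatorname{Re}(e_k\bar\theta_k)\le0$ with probability at least $1/2$ given $|e_k|$. On that event,
$$|w_k\hat\theta_k-\theta_k|^2\ge w_k^2|e_k|^2+(1-w_k)^2|\theta_k|^2\ge\tfrac12\min\{|\theta_k|^2,|e_k|^2\}.$$
So (6.6) holds in expectation up to a factor $1/4$, and the rest is unchanged. $\square$

### 6.3 Proof of the upper bound in Theorem 1

Fix $\tau<\tau_1<\tau_*<\tau_2<T$. Say that a system is *tuned to* $\Omega\in[\log^3n,\,n]$ if all $a_k$ equal one number $a\ge\log^3n$, if $R_M\le n^{3/4}$, and if the function
$$\gamma(\omega)=\sum_{k\le M}\frac{2a}{a^2+(\omega+\beta_k)^2}$$
satisfies
$$\gamma(\omega)\ge\tau_1\ \text{ for }|\omega|\le\Omega,\qquad \gamma(\omega)\le\tau_2\ \text{ for all }\omega. \tag{6.7}$$

**Lemma 3.** *For $n$ large enough, every system tuned to $\Omega$ has the following properties.*

*(i) $\|f-P_Mf\|\le C\Omega^{-s}$ for all $f\in\mathcal F(s,L)$.*

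*(ii) The least squares fit with weights $\Delta_i$ is well defined. If $\|f\|\le L$, then*
$$\|\mathbb E\hat{\mathbf q}_M-\mathbf q_M\|\le CR_M/n,\qquad c\,\mathbf I/n\preceq\operatorname{Cov}(\hat{\mathbf q}_M)\preceq C\,\mathbf I/n .$$

**Lattice systems.** For odd $p$, take the exponents $a+ijh$, $|j|\le(p-1)/2$, and repeat this list $N$ times. Suppose that $h\le\delta a$, where $0<\delta<1$.

The logarithmic derivative of $v\mapsto2a/(a^2+v^2)$ is at most $1/a$ in modulus. So $\gamma(\omega)$ is within a factor $e^{\delta}$ of
$$\Gamma(\omega)=\frac Nh\int_{-ph/2}^{ph/2}\frac{2a\,dv}{a^2+(\omega+v)^2}.$$
This function is maximal at zero, where
$$\Gamma(0)=\frac{4N}h\arctan\frac{ph}{2a}.$$
For $|\omega|\le\delta ph/2$, the range of $\omega+v$ contains the centered interval of length $(1-\delta)ph$. By concavity of the arctangent, $\Gamma(\omega)\ge(1-\delta)\Gamma(0)$ there. We can therefore fix $\delta$, depending only on $\tau_1,\tau_*,\tau_2$, such that
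$$|\Gamma(0)/\tau_*-1|\le\delta\quad\Longrightarrow\quad(6.7)\text{ holds with }\Omega=\delta ph/2. \tag{6.8}$$

**Choice of parameters.** Replacing $p$ by the largest odd integer not exceeding $\min(p,p_n)$ changes $\mathcal R_n(p)$ by a bounded factor. So assume that $p$ is odd and $p\le p_n$. With $w$ from (6.5), the last condition is equivalent to $p^{2r}\le w^{2r-1}$, and it implies $w\le n^{1/3}$. Take
$$a=w/p,\qquad h=\delta a,\qquad N=\Big\lceil\frac{\tau_*h}{4\arctan(\delta p/2)}\Big\rceil .$$
Then $a\ge w^{1/(2r)}$ is at least a fixed positive power of $n$, and $N\asymp a$. Hence $\Gamma(0)\to\tau_*$ uniformly in $p$. Moreover,
$$\Omega\asymp M\asymp w,\qquad b_M\le w,\qquad R_M\le Cw^2/p\le C\sqrt n .$$
For large $n$ the system is thus tuned to $\Omega$ and satisfies the Nyquist condition. Lemmas 2 and 3 give
$$\mathbb E\|\hat f_M-f\|^2\le C\Big[w^{-2s}+\frac{R_M^{2r+2}}{n^2}+\frac{w^{2r+1}+R_M^{2r}}n\Big].$$
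Since $R_M^2\le Cn$ and $w^{2r+1}\le(w^2/p)^{2r}=nw^{-2s}$, the right-hand side is at most $Cw^{-2s}$. This proves Theorem 1.

For $p=1$ the lattice system is a Laguerre system, and the two terms of (3.1) are equal at $p=p_n$. This gives Corollary 1. $\square$

### 6.4 Proof of Theorem 2

**Lemma 4.** *For every triangular system, $\|f_\nu-P_mf_\nu\|^2\ge c(1+d_m)^{-2\nu-1}$.*

By the union bound, it suffices to treat one Laguerre system, with scale $a$. We may assume that the fit is real, since its real part is again a fit and has no larger error. Put
$$Y=(n\ell^{2r})^{1/(s+2r)},\qquad k=\lceil Y/(\ell a)\rceil,\qquad m_*=\ell k .$$
The restriction on $\ell$ gives $\ell^2\le Y\le n$. We must bound the loss below by $cY^{-s}$.

Let $m\le m_*$. The indices up to $\ell(k-1)$ contribute at most $Y$ to $K_m$. There are at most $\ell$ other indices, each contributing at most one to $d_m$. By (2.5), $d_m\le\sqrt{\tau Y}+\ell\le C\sqrt Y$. Lemma 4 then gives $\|\hat f_m-f_\nu\|^2\ge cY^{-s}$.

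For all $m>m_*$, if there are any, the loss is at least $\|\mathbf e\|^2$, where
$$\mathbf e=\mathbf G_{m_*}^{-1}(\hat{\mathbf q}_{m_*}-\mathbf q_{m_*}).$$
By (2.6), $\hat{\mathbf q}_{m_*}-\mathbf q_{m_*}$ has the law of $\sigma_0\boldsymbol\xi+\boldsymbol\xi'$. Here $\sigma_0^2=c/(n+\ell ka)$, the vector $\boldsymbol\xi$ is standard normal, and $\boldsymbol\xi'$ is independent of $\boldsymbol\xi$.

Split these vectors into $\ell$ blocks of length $k$. The matrix $\mathbf G_{m_*}^{-1}$ is lower triangular, and all its diagonal blocks equal $\mathbf G_k^{-1}$. Given $\boldsymbol\xi'$ and the preceding blocks of $\boldsymbol\xi$, each block of $\mathbf e$ is Gaussian, with standard deviation $\sigma_0\rho(\mathbf G_k^{-1})$ in some direction. Its norm is below one third of this value with conditional probability at most $2/(3\sqrt{2\pi})<e^{-1}$.

Hence, with probability at least $1-e^{-\ell}$, some block reaches that threshold. By Lemma 2, on this event
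$$\|\mathbf e\|^2\ge\frac{c\,(ka)^{2r}}{n+\ell ka}=c\,\ell^{-2r}H(\ell ka)\ge c\,\ell^{-2r}H(Y)\ge\frac{c\,Y^{2r}}{2n\ell^{2r}}=\frac c2\,Y^{-s}.\qquad\square$$

### 6.5 Proof of Theorems 3 and 4

**Proof of Theorem 3.** For $m\in\mathcal M_n$, the first $m$ functions form a lattice system with $p=m$, $N=1$, $a=\log^3n$ and $h=2\pi/\tau_*$. Here $R_m\le Cam$, and $\Gamma(0)\to\tau_*$ uniformly in $m$. By (6.8), this system is tuned to some $\Omega\asymp m$.

Lemma 3(ii) gives $v_m^2\asymp\|\mathbf G_m^{-1}\|_F^2/n$. By Lemma 1 and (2.1), the diagonal of $\mathbf G_m^{-1}$ contributes at least $cm^{2r+1}$ to the squared Frobenius norm. Since $m\ge a^{2r}\log^3n$, Lemma 2 now yields
$$v_m^2\asymp\frac{m^{2r+1}}n,\qquad \varrho_m^2:=\frac{\rho^2(\mathbf G_m^{-1})}n\le\frac{Cv_m^2}{\log^3n}. \tag{6.9}$$

Put $E_m=\hat f_m-P_mf$, so that $E_m=P_mE_M$. Also put
$$Q_m=\|f-P_mf\|^2+v_m^2\le\mathbb E\|\hat f_m-f\|^2.$$
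By Lemma 3(ii), $\|\mathbb EE_m\|\le C\varrho_m$, and $E_m$ is a $C\varrho_m$-Lipschitz function of $(\varepsilon_i)$. Apply Gaussian concentration at level $C\varrho_m\sqrt{\log n}$, together with (6.9). Outside an event of probability $n^{-2r-4}$, for all $m\le m'$ in $\mathcal M_n$,
$$\big|\|E_m\|-v_m\big|\le\frac{Cv_m}{\log n},\qquad |\langle E_{m'},P_{m'}f-P_mf\rangle|\le\frac{Cv_{m'}}{\log n}\|f-P_mf\| .$$

The criterion minimized by $\hat m$ equals
$$Q_m-\|f\|^2+(v_m^2-\|E_m\|^2)-2\operatorname{Re}\langle E_M,P_mf\rangle .$$
Outside the exceptional event, the difference of its values at $m$ and $m'$ is therefore within $C(Q_m+Q_{m'})/\log n$ of $Q_m-Q_{m'}$. It follows that $Q_{\hat m}\le(1+C/\log n)\min_mQ_m$. The loss $\|f-P_{\hat m}f\|^2+\|E_{\hat m}\|^2$ obeys the same bound with a larger $C$.

The loss never exceeds $L^2+\|E_M\|^2$, whose second moment is at most $Cn^{2r}$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $Cn^{-2}$ to the risk, while $Q_m\ge c/n$. So the risk is at most $(1+C/\log n)\min_mQ_m$, which proves the oracle inequality.

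On $\mathcal F(s,L)$, Lemma 3(i) and (6.9) give $Q_m\le C(m^{-2s}+m^{2r+1}/n)$. Take $m\asymp n^{1/(2s+2r+1)}$, which is available in $\mathcal M_n$ for large $n$. $\square$

**Proof of Theorem 4.** For the first $m$ functions, $\gamma(\omega)=2am/(a^2+\omega^2)$, and likewise for the first $M$. Also $R_M\le Ca^2$ and $a^3\le n$. So both systems are tuned to $ca$.

Let $Z$ multiply Laplace transforms by $\zeta(z)=(z-a)/(z+a)$. Then $Z\psi_k=\psi_{k+1}$ and $\tilde f=P_m\eta(Z)^*\hat f_M$. Since $\eta(Z)V_m\subset V_M$,
$$f-\tilde f=(f-P_mf)+P_m\big(f-\eta(Z)^*f\big)+P_m\eta(Z)^*(P_Mf-\hat f_M). \tag{6.10}$$
Because $(1+\zeta)/2=z/(z+a)$, for $\operatorname{Re}z\ge0$ we have
$$|1-\eta(\zeta(z))|\le C\min\{1,|z|/a\}^J,\qquad |\eta(\zeta(z))|\le Ca^r|z+a|^{-r}. \tag{6.11}$$

The first term of (6.10) has norm at most $Ca^{-s}$, by Lemma 3(i).

For the second term, note that $\eta(Z)^*f(t)$ involves only the values of $f$ on $[t,\infty)$. So $\eta(Z)^*f$ is the restriction to $\mathbb R_+$ of the Fourier multiplier $\overline{\eta(\zeta(i\omega))}$ applied to $f^e$. Combine the first bound in (6.11) with (2.2) and sum over dyadic frequency bands. Since $J>s$, the norm is at most $Ca^{-s}$.

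The third term is a linear image of $\mathbf q_M-\hat{\mathbf q}_M$. By (6.1), the adjoint of this map sends $u\in V_m$ to a vector of norm at most $C\|(1-D)^r\eta(Z)u\|$. By the second bound in (6.11), $\eta(Z)u$ and its first $r-1$ derivatives vanish at zero. Thus $(1-D)^r$ multiplies its transform by $(1-z)^r$, and the last norm is at most $Ca^r\|u\|$. By Lemma 3(ii), the third term has mean square at most
$$Ca^{2r}\big(M/n+a^4/n^2\big)\le Ca^{2r+1}/n=Ca^{-2s}.\qquad\square$$

## Appendix A. Supplementary materials

### A.1 Structure of triangular systems

**Proof of Lemma 1.** Triangularity means that each $V_k^\perp$ is invariant under all convolutions, or equivalently that each $V_k$ is invariant under their adjoints. For the kernel $e^{-t}$ the adjoint is the injective operator $(1-D)^{-1}$. It maps the finite-dimensional space $V_k$ onto itself, so $DV_k\subset V_k$.

Let $-\lambda_j$ be the diagonal entries of the triangular matrix of $D$. By the Cayley–Hamilton theorem and a dimension count, $V_k$ is the solution space of $\prod_{j\le k}(D+\lambda_j)u=0$. Square integrability forces $a_j>0$.

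We have $\langle u,t^le^{-\lambda t}\rangle=(-1)^lU^{(l)}(\bar\lambda)$. So $u$ is orthogonal to this solution space exactly when $U$ vanishes at $\bar\lambda_1,\dots,\bar\lambda_k$ with multiplicities, that is, when $U\in B_k\mathcal H^2$. This condition is preserved by every convolution. The function defined by (2.3) has norm one, lies in $V_k$ and is orthogonal to $V_{k-1}$. This proves both directions.

Finally, $(G-G(\bar\lambda_k))\Psi_k\in B_k\mathcal H^2$, which identifies the diagonal. $\square$

Put $\kappa_m=\sum_{k\le m}\sqrt{2a_k}\,\psi_k$. Since $B_{k-1}-B_k=\sqrt{2a_k}\,\Psi_k$, the transform of $\kappa_m$ is $1-B_m$. Also $\psi_k(0)=\lim_{z\to\infty}z\Psi_k(z)=\sqrt{2a_k}$. The identity $(z+\lambda_k)\Psi_k-\psi_k(0)=\sqrt{2a_k}(B_{k-1}-1)$ therefore reads
$$\psi_k'+\lambda_k\psi_k=-\sqrt{2a_k}\,\kappa_{k-1}. \tag{A.1}$$
Furthermore,
$$u(0)=\langle u,\kappa_m\rangle\ \text{ for }u\in V_m,\qquad \kappa_m(0)=\|\kappa_m\|^2=2K_m. \tag{A.2}$$

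The operator $\mathsf Bu=u-\kappa_m*u$ multiplies transforms by $B_m$. It is an isometry of $L_2(\mathbb R_+)$ onto $V_m^\perp$, so $\|f-P_mf\|=\|\mathsf B^*f\|$, where
$$\mathsf B^*f(t)=f(t)-\int_0^\infty\overline{\kappa_m(v)}f(t+v)\,dv .$$
Let $f$ be real and vanish beyond $\tau$, and let $\check f$ be any function on $\mathbb R_+$ with $\check f(t)=f(\tau-t)$ on $[0,\tau]$. Then $\mathsf B^*f$ vanishes beyond $\tau$, and $\overline{\mathsf B^*f(\tau-t)}=\mathsf B\check f(t)$ on $[0,\tau]$. Hence
$$\|f-P_mf\|=\|\mathsf B\check f\|_{L_2(0,\tau)}. \tag{A.3}$$

### A.2 Proofs of supplementary lemmas

**Proof of Lemma 2.** By (2.1), the adjoint of convolution with $g$ equals $(1-D)^{-r}W$, where $W$ is bounded and boundedly invertible on $L_2(\mathbb R_+)$. The matrix of this adjoint on $V_m$ is $\mathbf G_m^*$. This gives the equivalence in (6.1).

*Upper bounds.* By (A.1), the matrix of $-D$ on $V_m$ is $\operatorname{diag}(i\beta_k)+\mathbf U$, where $0\le U_{jk}\le2\sqrt{a_ja_k}$. So $\|\mathbf U\|_F\le2K_m$, and both $D$ and $1-D$ have norm at most $R_m$ on $V_m$.

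Put $\mathbf E=\operatorname{diag}(1+i\beta_k)$. Every term in the expansion of $(\mathbf E+\mathbf U)^r-\mathbf E^r$ contains a factor $\mathbf U$, so this difference has Frobenius norm at most $R_m^r$. Also $\|\mathbf E^r\|_F^2\le m(1+b_m)^{2r}$. Together with (6.1), this proves the upper bounds.

*Lower bounds.* For $u\in V_m$,
$$\|(1-D)u\|^2=\|u\|^2+\|u'\|^2+|u(0)|^2\ge\|u'\|^2 .$$
Iterating gives $\|(1-D)^ru\|\ge\|u^{(r)}\|$. We use the inequality $\|u'\|^2\le2\|u\|\|u''\|$, valid when $u,u''\in L_2(\mathbb R_+)$ (Hardy, Littlewood and Pólya, 1952, Theorem 259). By induction it gives, for nonzero $u\in V_m$,
$$\frac{\|u^{(j+1)}\|}{\|u^{(j)}\|}\ge2^{-j}\,\frac{\|u'\|}{\|u\|}. \tag{A.4}$$

From $|\kappa_m(0)|^2\le2\|\kappa_m\|\|\kappa_m'\|$ and (A.2) we get $\|\kappa_m'\|\ge K_m\|\kappa_m\|$. By (A.4),
$$\|\kappa_m^{(j)}\|\ge cK_m^j\|\kappa_m\|,\qquad 0\le j\le r. \tag{A.5}$$
The case $j=r$ gives $\rho(\mathbf G_m^{-1})\ge cK_m^r$.

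By (A.1), $\|\psi_m'\|\ge|\lambda_m|\ge a_m$. So (A.4) gives
$$\|\psi_m^{(r)}\|^2\ge ca_m^{2r},\qquad |\lambda_m|\,\|\psi_m^{(r-1)}\|\le2^{r-1}\|\psi_m^{(r)}\| .$$
Differentiate (A.1) $r-1$ times, and use the second of these bounds and (A.5):
$$(1+2^{r-1})^2\|\psi_m^{(r)}\|^2\ge2a_m\|\kappa_{m-1}^{(r-1)}\|^2\ge ca_mK_{m-1}^{2r-1}.$$
Since $K_m=K_{m-1}+a_m$, we conclude that $\|\psi_m^{(r)}\|^2\ge ca_mK_m^{2r-1}$. The bound on the last row follows from (6.1) with $u=\psi_m$. $\square$

**Proof of Lemma 3.** Put $x=\log^2n$, so that $x/a\to0$. Uniformly in $\omega$ and in the system,
$$-\log|B_M(x+i\omega)|=\sum_k\int_{-x}^x\frac{(a+v)\,dv}{(a+v)^2+(\omega+\beta_k)^2}=x\gamma(\omega)(1+o(1)). \tag{A.6}$$
Indeed, the ratio of each integrand to its value at $v=0$ lies between $1+v/a$ and $(1+v/a)^{-1}$.

*(i)* In (A.3) take $m=M$ and $\check f(t)=f^e(\tau-t)$, which vanishes for $t<0$. The operator $\mathsf B$ extends to a unitary Fourier multiplier on $L_2(\mathbb R)$. Consider the following function and its two-sided Laplace transform:
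$$\varphi(t)=\frac{\sin(\Omega t/2)}{\pi t}e^{-\Omega t^2/2},\qquad \Phi(z)=\frac1{\sqrt{2\pi\Omega}}\int_{-\Omega/2}^{\Omega/2}e^{(z-iv)^2/(2\Omega)}dv .$$
The value $\Phi(i\omega)$ is the probability that a $N(\omega,\Omega)$ variable lies in $[-\Omega/2,\Omega/2]$. So $1-\Phi(i\omega)\le2e^{-\Omega/32}$ for $|\omega|\le\Omega/4$, and $\Phi(i\omega)\le e^{-\Omega/8}$ for $|\omega|\ge\Omega$. Moreover,
$$|\Phi(x+i\omega)|\le e^{x^2/(2\Omega)}\Phi(i\omega)\le\sqrt n\,\Phi(i\omega).$$

By (2.2), $\|\mathsf B(\check f-\varphi*\check f)\|_{L_2(\mathbb R)}\le C\Omega^{-s}$. For the remaining part, apply Plancherel's theorem on the line $\operatorname{Re}z=x$. Using $\|e^{-xt}\check f\|\le L$, (6.7) and (A.6), we obtain
$$
\begin{aligned}
\|\mathsf B(\varphi*\check f)\|_{L_2(0,\tau)}&\le Le^{x\tau}\sup_\omega|(B_M\Phi)(x+i\omega)|\\
&\le L\sqrt n\,\max\{e^{-x(\tau_1-\tau+o(1))},\ e^{x\tau-\Omega/8}\}.
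\end{aligned}
$$
This decays faster than any power of $n$. Since $\Omega\le n$, part (i) follows.

*(ii)* For $k\le M$, formulas (A.6) and (6.7) give
$$|B_{k-1}(-x+i\omega)|=|B_{k-1}(x+i\omega)|^{-1}\le|B_M(x+i\omega)|^{-1}\le e^{x(\tau_2+o(1))}.$$
Plancherel's theorem on the line $\operatorname{Re}z=-x$ then yields $\|e^{xt}\psi_k\|\le2e^{x(\tau_2+o(1))}$. Since $M\le R_M\le n$, for large $n$ and all $u\in V_M$,
$$\|u\|_{L_2(T,\infty)}\le2\sqrt M\,e^{-x(T-\tau_2+o(1))}\|u\|\le\|u\|/n .$$
Combine this with (6.1) and (6.2). For $u\in V_M$ and any $v$ with $v,v'\in L_2(\mathbb R_+)$,
$$\Big|\sum_i\Delta_iv(t_i)\overline{u(t_i)}-\langle v,u\rangle\Big|\le\frac Cn\big(\|v'\|+R_M\|v\|\big)\|u\|. \tag{A.7}$$

Let $\mathbf X=(\psi_k(t_i))_{i,k}$, $\boldsymbol\Delta=\operatorname{diag}(\Delta_i)$ and $\mathbf W=\mathbf X^*\boldsymbol\Delta\mathbf X$. Taking $v\in V_M$ in (A.7) gives $\rho(\mathbf W-\mathbf I)\le CR_M/n\to0$. So the fit $\hat{\mathbf q}_M=\mathbf W^{-1}\mathbf X^*\boldsymbol\Delta\vec y$ is well defined.

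By (2.1), $\|q\|+\|q'\|\le CL$. Taking $v=q$ in (A.7) gives $\|\mathbf X^*\boldsymbol\Delta\vec q-\mathbf q_M\|\le CR_M/n$, and the bound on the mean follows. The covariance is $\sigma^2\mathbf W^{-1}\mathbf X^*\boldsymbol\Delta^2\mathbf X\mathbf W^{-1}$. It lies between $\sigma^2(\min_i\Delta_i)\mathbf W^{-1}$ and $\sigma^2(\max_i\Delta_i)\mathbf W^{-1}$, and (A3) completes the proof. $\square$

**Proof of Lemma 4.** In (A.3) take $\check f(t)=(t/\tau)^\nu$, whose transform is a positive multiple of $z^{-\nu-1}$.

Multiplication of transforms by a bounded analytic function on $\operatorname{Re}z>0$ is causal: the output on $[0,\tau]$ depends only on the input on $[0,\tau]$. If the multiplier is bounded by one, it therefore acts as a contraction of $L_2(0,\tau)$. Apply the multiplier $(z/(z+\Omega))^{\nu+1}$, with $\Omega>0$, to $\mathsf B\check f$. This gives
$$\|f_\nu-P_mf_\nu\|\ge c\,\|\mathsf Bu\|_{L_2(0,\tau)},\qquad U(z)=(z+\Omega)^{-\nu-1}.$$
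Here $\|\mathsf Bu\|^2=\|u\|^2=c_\nu\Omega^{-2\nu-1}$ for a constant $c_\nu>0$.

Put $x=1/\tau$. By (6.4),
$$\frac1{2\pi}\int_{\mathbb R}\big(1-|B_m(x+i\omega)|^2\big)\,d\omega=2xd_m .$$
Since $|U(x+i\omega)|\le\Omega^{-\nu-1}$, Plancherel's theorem gives
$$\|e^{-xt}\mathsf Bu\|^2\ge c_\nu(\Omega+x)^{-2\nu-1}-2xd_m\Omega^{-2\nu-2}.$$
The range $t>\tau$ contributes at most $e^{-2}c_\nu\Omega^{-2\nu-1}$ to the left-hand side. Take $\Omega=C(1+d_m)$ with $C$ large, so that the right-hand side is at least $c_\nu\Omega^{-2\nu-1}/2$. Then
$$\|\mathsf Bu\|_{L_2(0,\tau)}^2\ge(1/2-e^{-2})\,c_\nu\,\Omega^{-2\nu-1}.\qquad\square$$
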